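\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[height=7.8in,width=5.8in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Guessing Games and Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several players simultaneously guess a number drawn uniformly from $[0,1]$. Mendes and Morrison
computed a symmetric Nash equilibrium for four players when the closest guess wins, using a
nonlinear differential equation. We give a short proof of their theorem. The payoff is linear in
the quantile function of the strategy, and integration by parts shows that a power series with a
two-term recurrence is an equilibrium. We also reprove their results for fewer players and for the
game in which overshooting loses, and solve the three player case of that game in elementary
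functions.
\end{abstract}

\section{Introduction and Background.}

Colleagues bet on the weight of a newborn, and forecasters compete to name next quarter's growth
rate. A sensible estimate is not enough in such contests, because an estimate that everybody shares
is worth little. How should contestants with the same information spread out their guesses?

Mendes and Morrison \cite{MM} studied two models of this question. Each of $n \ge 2$ players antes
$1$ and makes a guess in $[0,1]$, and a target $r$ is drawn uniformly from $[0,1]$. In ``The Price
Is Right'' the pot goes to the largest guess below $r$, and the antes are returned if there is none.
In ``Closest Wins'' it goes to the guess nearest to $r$. Tied winners share the pot.

Their culminating result is an optimal strategy for ``Closest Wins'' with four players
\cite[Theorem 3.2]{MM}. They average the game over sixteen choices of signs, split a triple integral
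into twenty-four regions, eliminate the remaining integrals by repeated differentiation, and solve a
nonlinear third order equation by a numerical series. We prove the theorem by checking an explicit
strategy against a single one-dimensional integral.

The idea is to describe a strategy by the inverse of its distribution function, that is, by the
guess as a function of its rank. The rank of the nearest rival has a distribution that does not
depend on the strategy, so the payoff is \emph{linear} in the unknown function. Working with
quantiles is a familiar device in auction theory; the contribution here is the explicit solutions
and their verification.

``Closest Wins'' is also Hotelling's pure location game. Shaked \cite{Sh} found its three player
equilibrium, Osborne and Pitchik \cite{OP} studied its mixed equilibria for general $n$, and
Ewerhart \cite{Ew} characterized the doubly symmetric equilibrium for $n \ge 4$ by a boundary value
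problem. Sakaguchi \cite{Sa} considered a related prediction game and found its three player case
very difficult to solve explicitly. Our proofs use no result from these papers or from \cite{MM}.

Section \ref{pir} reproves the three theorems of \cite{MM} on ``The Price Is Right.'' Section
\ref{closest}, which can be read independently of it, treats ``Closest Wins'' and contains the main
result, Theorem \ref{four}. Section \ref{numbers} converts that result to the series form given in
\cite{MM}. We first fix the meaning of optimality.

\begin{definition}
A strategy is a cumulative distribution function $F$ on $[0,1]$. It is \emph{optimal} if it is a
Nash equilibrium for all $n$ players to use $F$ independently.
\end{definition}

This is the goal announced in the introduction of \cite{MM}. Definition 1.1 of that paper asks for
more, namely payoffs summing to zero that the players can guarantee against arbitrary opponents.
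For a common strategy this implies our condition, and for $n=2$ it is equivalent. It cannot be the
meaning of the four player theorem: against opponents at $1/6$, $1/2$ and $5/6$, every guess in
``Closest Wins'' has expected payoff at most $-1/3$.

Write $V(x)$ for the expected payoff of the guess $x$ against $n-1$ opponents using $F$. All our
strategies are continuous, so ties have probability zero.

\begin{lemma}
\label{test}
If $V$ is constant on the support of $F$ and no larger elsewhere, then $F$ is optimal. If $F$ is
optimal and $V$ is continuous, then $V \le 0$ everywhere and $V=0$ on the support of $F$.
\end{lemma}

\begin{proof}
The game is symmetric and zero-sum, so $\int V\,dF=0$. Hence $F$ is optimal exactly when $V\le 0$
everywhere. In the first assertion the constant must be $0$. In the second, a continuous
nonpositive function with integral $0$ vanishes on the support.
\end{proof}

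\section{The Price Is Right.}
\label{pir}

Let $F$ be continuous. A player who guesses $x$ collects the pot if $r>x$ and no opponent lies
between $x$ and $r$. The player recovers the ante if $r<x$ and every opponent lies above $r$. Thus
\begin{equation}
\label{V}
V(x)=n\int_x^1\bigl(1+F(x)-F(r)\bigr)^{n-1}\,dr+\int_0^x\bigl(1-F(r)\bigr)^{n-1}\,dr-1,
\end{equation}
which is continuous in $x$. Let $\ell$ and $u$ be the least and greatest points of the support, and
put $\mu=\int_0^1(1-F(r))^{n-1}\,dr$. Then \eqref{V} gives
\begin{equation}
\label{ends}
V(x)=n\mu-1-(n-1)x \quad (x\le \ell), \qquad V(x)=n(1-x)+\mu-1 \quad (x\ge u).
\end{equation}
On an interval where $F$ is continuously differentiable,
\begin{equation}
\label{dV}
V'(x)=\bigl(1-F(x)\bigr)^{n-1}-n+n(n-1)F'(x)\int_x^1\bigl(1+F(x)-F(r)\bigr)^{n-2}\,dr.
\end{equation}
Since $V$ decreases on $[u,1]$, Lemma \ref{test} shows that a continuous strategy with support
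$[0,u]$ is optimal as soon as $V'=0$ on $(0,u)$.

\begin{theorem}
For two players, the strategy with $F(x)=(1-x)^{-1/2}-1$ on $[0,3/4]$ is optimal.
\end{theorem}

\begin{proof}
This $F$ increases from $0$ to $1$, and \eqref{dV} reads $V'=2(1-x)F'-(1+F)=0$.
\end{proof}

The next theorem is proved in \cite{MM} for differentiable $F$. Continuity is enough.

\begin{theorem}
If a continuous strategy is optimal for $n\ge2$ players, then the least upper bound of its support
is $1-\frac1n+\frac1{n^2}$.
\end{theorem}

\begin{proof}
By Lemma \ref{test}, $V(0)\le 0=V(\ell)$, so the first formula in \eqref{ends} forces $\ell=0$ and
$\mu=1/n$. By the second, $V(u)=0$ becomes $n(1-u)=1-1/n$.
\end{proof}

For three players, an exact formula replaces the numerical series of \cite[Theorem 2.3]{MM}.

\begin{theorem}
\label{three}
For $0\le s\le1$ let
\[
w(s)=\left(\frac{\sqrt3+s}{\sqrt3-s}\right)^{\sqrt3},
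\qquad
p(s)=\frac{(1+s)(2+s)}{6}-\frac{(1-s)(2-s)}{18}\,w(s).
\]
For three players it is optimal to guess $1-p(S)$, where $S$ is uniform on $[0,1]$. The support of
this strategy is $[0,7/9]$.
\end{theorem}

\begin{proof}
Using $(3-s^2)w'=6w$, differentiation verifies that
\[
P(s):=\int_0^s p(\sigma)\,d\sigma=\frac{2s^3+9s^2+12s+3}{36}+\frac{(3-s^2)(2s-3)}{108}\,w(s)
\]
and that
\begin{equation}
\label{pP}
(3-s^2)\,p'=6\,(p-P).
\end{equation}
We have $p(0)=2/9$, $p'(0)=4/9$ and $p(1)=1$. If $p'$ had a first zero $s_0\in(0,1]$, then $p$ would
be positive and increasing on $[0,s_0]$. This would give $P(s_0)<p(s_0)$, contrary to \eqref{pP}.
So $p'>0$ on $[0,1]$, and the support is $[0,7/9]$.

At $x=1-p(s)$ we have $F(x)=1-s$ and $F'(x)=1/p'(s)$. Measuring area by horizontal slices gives
$\int_x^1(F(r)-F(x))\,dr=P(s)$. Therefore \eqref{dV} becomes $V'(x)=s^2-3+6(p-P)/p'$, which
vanishes by \eqref{pP}.
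\end{proof}

\section{The Closest Wins.}
\label{closest}

Shift the guesses and the target to $[-\frac12,\frac12]$. Let $g$ be an odd, continuous, strictly
increasing function on $[-1,1]$ with $g(1)\le\frac12$. Consider the strategy of drawing a
\emph{rank} $T$ uniformly from $[-1,1]$ and guessing $g(T)$. The \emph{even part} of a function
$R$ is $(R(t)+R(-t))/2$.

\begin{lemma}
\label{even}
This strategy is optimal for $n$ players if the even part of
\begin{equation}
\label{R}
R(t)=(1+t)^{n-1}\bigl(1-g(t)\bigr)+(n-1)\int_t^1(2+t-s)^{n-2}g(s)\,ds
\end{equation}
is constant on $[-1,1]$.
\end{lemma}

\begin{proof}
Given a guess $y$, let $y^+$ be the nearest opposing guess above it, or its mirror image $1-y$ if
there is none. Likewise let $y^-$ be the nearest opposing guess below it, or $-1-y$ if there is
none. The guess wins when the target lies between $(y+y^-)/2$ and $(y+y^+)/2$, so its winning
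probability is $\mathbb E(y^+-y^-)/2$.

Take $y=g(t)$. For $t\le s\le1$, the probability that no opponent has rank in $(t,s)$ is
$2^{1-n}(2+t-s)^{n-1}$. Hence there is no higher rank with probability $2^{1-n}(1+t)^{n-1}$, and
the next higher rank has density $2^{1-n}(n-1)(2+t-s)^{n-2}$ on $(t,1)$. It follows that
$\mathbb E\,y^+=2^{1-n}R(t)$. By reflection, $\mathbb E\,y^-=-2^{1-n}R(-t)$. The winning probability
is thus $2^{1-n}$ times the even part of $R$, and so it is constant on the support.

As $y$ increases beyond $g(1)$, the point $y^-$ stays fixed and $y^+=1-y$ decreases, so the winning
probability falls. The same holds to the left of $g(-1)$. Lemma \ref{test} now applies.
\end{proof}

The theorems below are stated in the original interval $[0,1]$. The first is due to Shaked
\cite{Sh} and is also \cite[Theorem 3.1]{MM}.

\begin{theorem}
For three players it is optimal to guess uniformly in $[1/4,3/4]$.
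\end{theorem}

\begin{proof}
For $g(t)=t/4$, the two terms of \eqref{R} have even parts $1+t^2/2$ and $1/3-t^2/2$.
\end{proof}

For four players the kernel in \eqref{R} is quadratic, which suggests writing $g$ as a third
derivative.

\begin{theorem}
\label{four}
Define the even power series
\[
h(t)=\sum_{k\ \mathrm{even}}c_kt^k=1-\frac{t^2}{4}+\frac{t^4}{144}-\frac{t^6}{3456}+\cdots,
\qquad
c_{k+2}=-\frac{k^2-4k+6}{3(k+2)(k+4)}\,c_k .
\]
For four players it is optimal to guess $\frac12-h'''(T)/h''(1)$, where $T$ is uniform on $[-1,1]$.
\end{theorem}

\begin{proof}
The series has radius of convergence $\sqrt3$, and it satisfies
\begin{equation}
\label{ode}
(3t+t^3)h'''+12h''+6h=0,
\end{equation}
since the coefficient of $t^k$ on the left is
$(k+1)\bigl[3(k+2)(k+4)c_{k+2}+(k^2-4k+6)c_k\bigr]$.

We first check that the guess is admissible. Write
\begin{equation}
\label{phi}
\varphi(t)=6h'''(t)=\sum_{j\ge0}(-1)^jb_jt^{2j+1}=t-\frac{5}{24}t^3+\frac{7}{160}t^5-\cdots.
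\end{equation}
With $k=2j+4$, the recurrence gives
\begin{equation}
\label{ratio}
\frac{b_{j+1}}{b_j}=\frac{1}{3(k+4)}\left(k+\frac{6}{(k-1)(k-2)}\right)\le\frac13 .
\end{equation}
So on $[-1,1]$ the series $\varphi'(t)=1-\frac58t^2+\cdots$ alternates with nonincreasing terms,
and $0<h''''\le\frac16$. Integrating from $0$ gives $h'''(1)\le\frac16$ and
$h''(1)\le-\frac12+\frac1{12}=-\frac5{12}$. Put $H=-h/h''(1)$ and $g=H'''$. Then $g$ is odd and
strictly increasing, and $g(1)\le\frac25<\frac12$.

Now we apply Lemma \ref{even}. Integration by parts turns \eqref{R} into
\[
R(t)=(1+t)^3\bigl(1-H'''(t)\bigr)
+3\Bigl[(2+t-s)^2H''(s)+2(2+t-s)H'(s)+2H(s)\Bigr]_{s=t}^{s=1}.
\]
Since $H$ is even, the even part of $R$ is
\[
1+3t^2+3(1+t^2)H''(1)+6H'(1)+6H(1)-\Bigl((3t+t^3)H'''(t)+12H''(t)+6H(t)\Bigr).
\]
The last group vanishes by \eqref{ode}, and the remaining terms in $t^2$ cancel because
$H''(1)=-1$. The even part is therefore constant.
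\end{proof}

\section{Numerical Approximations.}
\label{numbers}

The proofs of optimality are complete. Mendes and Morrison state their four player strategy as a
series for $F$, so it remains to invert our formula. We also show that the resulting series
converges on the whole support.

\begin{theorem}
\label{series}
Let $a=-3h''(1)$. The strategy of Theorem \ref{four} has support
\[
\left[\frac12-\frac{\varphi(1)}{2a},\ \frac12+\frac{\varphi(1)}{2a}\right]
\approx[0.174989,\ 0.825011].
\]
Throughout this interval its distribution function is given by a convergent power series in
$z=2x-1$. With coefficients rounded to six places,
\begin{align*}
F(x)=\tfrac12&+0.636458\,z+0.214846\,z^3+0.144469\,z^5+0.123154\,z^7\\
&+0.118370\,z^9+0.122337\,z^{11}+0.132739\,z^{13}+0.149138\,z^{15}+\cdots.
\end{align*}
\end{theorem}

\begin{proof}
The guess of rank $t$ satisfies $az=\varphi(t)$ and $F(x)=(1+t)/2$. This gives the support, and on
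it $F(x)=\frac12+\frac12\varphi^{-1}(az)$.

The ratios in \eqref{ratio} lie in $[\frac15,\frac13]$: the first is $5/24$, and the others exceed
$k/(3(k+4))$ with $k\ge6$. Hence $0\le b_{j+1}-b_j/5\le\frac2{15}b_j$, and
$b_j\le\frac7{160}3^{2-j}$ for $j\ge2$. For complex $t$ with $|t|^2\le\frac32$ we obtain
\[
\left|\Bigl(1+\frac{t^2}5\Bigr)\frac{\varphi(t)}{t}-1\right|
\le\sum_{j\ge0}\Bigl(b_{j+1}-\frac{b_j}5\Bigr)\Bigl(\frac32\Bigr)^{j+1}
\le\frac1{80}+\frac3{640}+\frac{63}{1600}<0.06 .
\]
So $\varphi$ has exactly one zero in this disc, and on its boundary
$|\varphi|\ge0.94\sqrt{1.5}/1.3>0.88$. By Rouch\'e's theorem $\varphi$ takes each value of modulus
less than $0.88$ exactly once in the disc, so $\varphi^{-1}$ is holomorphic for those values. On
the support, $|az|\le\varphi(1)\le1-\frac5{24}+\frac7{160}<0.84$. This proves convergence.

The constants are alternating sums, for which sixteen terms leave an error below $10^{-8}$:
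\[
\varphi(1)=\sum_{j\ge0}(-1)^jb_j\approx0.8274225,
\qquad
a=\frac32-\sum_{j\ge0}\frac{(-1)^jb_j}{4(j+1)}\approx1.2729159 .
\]
Reverting \eqref{phi} gives
\begin{align*}
\varphi^{-1}(v)=v&+\tfrac5{24}v^3+\tfrac{83}{960}v^5+\tfrac{131}{2880}v^7+0.02698197\,v^9\\
&+0.01721034\,v^{11}+0.01152474\,v^{13}+0.00799137\,v^{15}+\cdots,
\end{align*}
and setting $v=az$ yields the stated coefficients.
\end{proof}

Theorems \ref{four} and \ref{series} together are \cite[Theorem 3.2]{MM}. The endpoints agree with
those printed there, and the eight coefficients differ from the approximate ones printed there by
less than $10^{-5}$.

We end with the same comparison for Theorem \ref{three}. There the inverse of $F$ is
$Q(t)=1-p(1-t)$, and differentiating \eqref{pP} gives
\[
(2+2t-t^2)Q''+(8-2t)Q'+6Q=6,\qquad Q(0)=0,\qquad Q'(0)=\frac{15+(2+\sqrt3)^{\sqrt3}}{18}.
\]
Substituting $Q'=1/F'$ and $Q''=-F''/(F')^3$ produces exactly the nonlinear equation from which
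\cite{MM} computes its three player series. That series is therefore the Taylor expansion of our
$F$ at $0$,
\[
F(x)=0.726192\,x+0.480268\,x^2+0.181628\,x^3+\cdots,
\]
with the exact slope $18/\bigl(15+(2+\sqrt3)^{\sqrt3}\bigr)$ in place of the estimate $0.726193$.
We do not examine the radius of convergence of this expansion, since the formula of Theorem
\ref{three} already describes the strategy on all of $[0,7/9]$.

\end{document}
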